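# Sustained Anonymity via Nearly Independent Perfect Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

A $b$-matching anonymization hides a perfect matching between users and released records. We determine how nearly independent the edges of that matching can be made. Let $x$ be a fractional perfect matching of a bipartite graph, let $\lambda$ be its minimum cut, and fix $s\ge1$. Using the recently announced strong thin tree theorem, we construct a random perfect matching with marginals exactly $x$ in which any $m\le s$ edges occur together with probability at most $(Cs/\lambda)^{m-1}$ times the product of their marginals. The constant $C$ is absolute. For pairs, the order $1/\lambda$ is necessary for every $x$ with $\lambda<1$. Linear growth in $s$ is necessary in the worst case.

Consequently, a $\delta$-regular compatibility graph with $\Omega(\delta)$-edge-connected components admits re-identification probability $O(1/\delta)$ after any fixed number of adaptive leaks, with no extra suppression. On some such graphs, however, $O(\log\delta)$ leaks defeat every way of drawing the matching.

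## 1 Introduction

Choromanski, Jebara and Tang [5] replaced the cliques of $k$-anonymity by general bipartite compatibility graphs. Their relaxation suppresses fewer entries and lets each user $i$ choose an anonymity level $\delta_i$. Its main risk is a *sustained attack*, in which the adversary learns some edges of the hidden matching and uses them to infer another. The analysis in [5] counts the edges that remain *possible* after such a leak. A count does not show that each of those edges is *improbable*. For that, the publisher must draw the matching from a distribution in which a few edges say little about the others. This article shows that the minimum cut governs when such a distribution exists.

Wong, Mamoulis and Cheung [16] proposed drawing one of $\delta$ disjoint perfect matchings, which controls single edges; see [8, 15] for related models. Dependent rounding [7] controls edges that share a vertex. For arbitrary edge sets, independent sampling and cut counting [9] (see also [11]) give bounds that lose a factor $\log n$ per edge, where $n$ is the number of users. Bounds without this loss are known for dense quasirandom graphs [10, 14]. Compatibility graphs are typically sparse and need not expand.

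Our main theorem has no dependence on $n$ and assumes nothing about density, expansion or symmetry. For example, for each $s$, a $k$-edge-connected regular bipartite graph has a random perfect matching that contains any given $s$ edges with probability at most $(Cs/k)^s$. We also show that the factor $s$ cannot be improved, even when $k$ is almost the degree. The upper bounds rely on the thin tree preprint [13]. The lower bounds are self-contained.

§ 2 defines the attack model and states the main theorem. § 3 describes the algorithms. § 4 derives privacy guarantees and their limits. The remaining proofs are in the Supplement.

## 2 Randomized $b$-matching and the minimum cut

Let $G(A,B)$ be a compatibility graph with $n$ users $A$, $n$ obfuscated records $B$, vertex set $V=A\cup B$ and edge set $E$. Each edge joins a user to a record that agrees with the user's data on all unsuppressed attributes. The publisher draws a perfect matching $M$ of $G$ and attaches each user's key to the matched record. This does not change the number of suppressed entries. We take the keys to be exchangeable labels, independent of the data and of $M$, so the release reveals nothing about $M$ beyond its distribution.

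**Definition 2.1** *An adversary with $c$ leaks knows the data, $G$ and the distribution of $M$. It adaptively queries at most $c$ distinct users and learns their edges in $M$. It then names an edge at an unqueried user $i$. It re-identifies $i$ if that edge belongs to $M$.*

For $U\subseteq V$, let $\operatorname{cut}(U)$ be the set of edges with exactly one end in $U$. For $y\in\mathbb R^E$ and $S\subseteq E$, write $y(S)=\sum_{e\in S}y_e$ and $y^S=\prod_{e\in S}y_e$. A *fractional perfect matching* is a vector $x\ge0$ with total weight one at every vertex. The marginals of $M$ always form one.

**Definition 2.2** *The minimum cut $\lambda(x)$ is the smallest nonzero value of $x(\operatorname{cut}(U))$.*

Thus $0<\lambda(x)\le1$, and disconnected graphs are allowed. Small cuts force large correlations.

**Lemma 2.1** *Suppose $M$ has marginals $x$ and $\lambda=\lambda(x)<1$. Then some distinct edges $e,f$ satisfy $\Pr(e,f\in M)\ge(2/\lambda)x_ex_f>0$.*

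**Proof** Take $U$ attaining $\lambda$. The integer $|U\cap A|-|U\cap B|$ has absolute value at most $\lambda$, so it is zero. Hence $M$ uses equally many cut edges whose user is in $U$ and cut edges whose record is in $U$. Each kind has total weight $\lambda/2$. For $e$ of the first kind with $x_e>0$, we have $x_e\le\sum_f\Pr(e,f\in M)$, where $f$ ranges over the second kind. The claim follows by averaging. ∎

The main theorem is a converse that covers sets of every size. Put

$$K_s(m)=\begin{cases}s,&m\le s,\\ m\,\big(\log_2(2m/s)\big)^{11},&m>s.\end{cases}$$

**Theorem 2.1** *There is an absolute constant $C$ with the following property. Let $x$ be a fractional perfect matching of a bipartite graph, let $\lambda=\lambda(x)$, and let $s\ge1$ be an integer. There is a random perfect matching $M$ with $\Pr(e\in M)=x_e$ for all $e$ such that every set $S$ of $m\ge1$ edges satisfies*

$$\Pr(S\subseteq M)\le\left(\frac{C\,K_s(m)}{\lambda}\right)^{m-1}x^S.\tag{1}$$

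**Theorem 2.2** *Suppose the entries of $x$ are multiples of $1/q$. A random perfect matching that satisfies (1) for $m\ge2$, and has marginals between $\frac78x$ and $\frac98x$, can be sampled in expected time polynomial in $n$, $q$ and $s$.*

## 3 Rounding algorithms

Orient every edge from $A$ to $B$. Let $\partial y(U)$ be the $y$-weight leaving $U$ minus the $y$-weight entering $U$. We use two known results.

**Thin trees [13].** *There is an absolute $\alpha\ge1$ such that every loopless $k$-edge-connected multigraph has a spanning tree containing at most an $\alpha/k$ fraction of every cut. Such a tree can be found in polynomial time.*

By clearing denominators, a rational $y\ge0$ whose nontrivial cuts all have weight at least $\mu$ has a spanning tree $Q$ with $|Q\cap\operatorname{cut}(U)|\le(\alpha/\mu)\,y(\operatorname{cut}(U))$ for all $U$. Our proof gives $C=O(\alpha)$. With the earlier theorem of Anari and Oveis Gharan [1] in place of [13], theorem 2.1 holds with $C=\operatorname{poly}(\log\log n)$.

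**Feasible flows (max-flow min-cut).** *If $y\ge0$ and $|\partial g(U)|\le y(\operatorname{cut}(U))$ for all $U$, then some $h$ satisfies $|h|\le y$ coordinatewise and $\partial h=\partial g$. If $g$ and $y$ are integral, $h$ can be taken integral.*

For a partition $\mathcal P$ of $V$, let $y(\mathcal P)$ be the weight of the edges between different parts. Call $y\ge0$ *$\mu$-strong* if $y(\mathcal P)\ge\mu(|\mathcal P|-1)$ for every $\mathcal P$. All nontrivial cuts of such a vector have weight at least $\mu$.

We will sparsify twice. The first pass produces a sparse random vector that is still strong, and its degree errors are corrected on the original graph. The second pass sparsifies the corrected original, and its errors are corrected on the output of the first pass. Only sparse vectors then remain. The use of a thin tree to certify a correcting flow comes from [2]. Repeated halving with summable losses of strength also appears in [13]. Here the halving must, in addition, keep arbitrary edges nearly independent.

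A *token* is a labelled copy of an edge. For a set $Z$ of tokens, the vector $\mathbf 1_Z$ counts the tokens on each edge. Fix a spanning tree $Q$ on $V$.

To *halve* a token set $P$, choose $J\subseteq Q$ with the same odd-degree vertices as $P$, and take an Eulerian orientation of the disjoint union of $P$ and $J$. Split $P$ into the tokens oriented from $A$ to $B$ and the rest. This is the classical Euler split from bipartite edge coloring.

---

**Algorithm 1** balanced sampling

Input: tokens $Z$, a tree $Q$, a power of two $r\ge2$ and an integer $T\ge1$.

1. Place the tokens independently and uniformly in $rT$ bins.
2. Split each bin into $r$ classes by recursive halving.
3. Choose one class from each bin, independently and uniformly. Output their union $F$.

---

A set function $f$ is *supermodular* if $f(X\cup Y)+f(X\cap Y)\ge f(X)+f(Y)$ for all $X,Y$. The next lemma compares algorithm 1 with independent sampling, however the Euler splits are chosen.

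**Lemma 3.1** *Algorithm 1 selects each token with probability $1/r$. Moreover:*

*(a) Always, $|\partial(\mathbf 1_F-\mathbf 1_Z/r)(U)|\le rT\,|Q\cap\operatorname{cut}(U)|$ for all $U$.*

*(b) Draw $\beta\sim\operatorname{Bin}(rT,1/r)$ and, given $\beta$, let $F^*$ contain each token independently with probability $\beta/(rT)$. Then $\mathbb Ef(F)\le\mathbb Ef(F^*)$ for every supermodular $f$.*

*(c) Any $t$ given tokens all lie in $F$ with probability at most $r^{-t}\exp(t^2/T)$.*

When $n$ is large, sampling may damage some cuts. The next lemma repairs all the damage while using each individual token very rarely.

**Lemma 3.2** *Let $0<\eta\le1/20$, $T\ge1/\eta$, $0<ru\le1/T$ and $1/2\le\mu\le1$. Suppose $g\ge0$ and $g+u\mathbf 1_Z$ is $\mu$-strong. One can draw a pair $(F,R)$ of subsets of $Z$ such that:*

*(a) $F$ is distributed as in algorithm 1.*

*(b) $g+ru\mathbf 1_F+u\mathbf 1_R$ is always $(\mu-4\eta)$-strong.*

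*(c) $\Pr(p\in R)\le3\eta^{-1}\exp(-\eta^2T/4)$ for every $p\in Z$.*

Adding $R$ to the sample would disturb the degrees. We therefore sample in batches. A token needed for a repair is withheld from the remaining batches, and its unspent weight pays for the repair.

For $i\ge1$, let $L_i$ be the least power of two that is at least $20i^2$. Let $T_i=\lceil C_0s2^i/i^6\rceil$, where the absolute constant $C_0$ is fixed in § 8. Then $\sum_i4\cdot2^{-i}L_i^2T_i\le C_1s$ for an absolute constant $C_1$.

---

**Algorithm 2** sparsification

Input: a rational $1$-strong vector $z$, a tree $Q$, an integer $s\ge1$ and $\gamma\in(0,1]$.

1. Take the least integer $q'\ge C_1s/\gamma$ for which $q'z$ is integral. Take the largest integer $\ell$ with $2^\ell/q'\le\gamma/(C_1s)$, and put $u_i=2^{\ell-i}/q'$.
2. Set $a=0$, and let $Z$ have $q'z_e$ tokens on each edge $e$.
3. For levels $i=\ell,\dots,1$, with $L=L_i$, $u=u_i$ and $Z_1=Z$:
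   - For $b=1,\dots,L$, apply lemma 3.2 to $Z_b$ with $g=a+u\mathbf 1_{Z\setminus Z_b}$, $r=2L$, $T=T_i$, $\eta=1/L$ and $\mu=\mu_i:=1-\sum_{i<j\le\ell}5/L_j$. Obtain $(F_b,R_b)$ and set $Z_{b+1}=Z_b\setminus R_b$.
   - Add $\frac uL\sum_{b=1}^L\mathbf 1_{Z\setminus Z_b}$ to $a$.
   - Replace $Z$ by the disjoint union of $F_1,\dots,F_L$.
4. Output $z'=a+u_0\mathbf 1_Z$.

---

**Lemma 3.3** *The output of algorithm 2 has the following properties, where $C_2$ is an absolute constant.*

*(a) $z'$ is always $\frac12$-strong, and $\mathbb Ez'=z$.*

*(b) Always, $|\partial(z'-z)(U)|\le\gamma|Q\cap\operatorname{cut}(U)|$ for all $U$.*

*(c) Let $m\ge1$ and $\kappa=C_2K_s(m)/\gamma$. For $|S|\le m$ and $e\in S$,*

$$\Pr(S\subseteq\operatorname{supp}z')\le\kappa^{|S|}z^S,\qquad \mathbb E\big[z'_e\mathbf 1\{S\subseteq\operatorname{supp}z'\}\big]\le27\kappa^{|S|-1}z^S.$$

The final algorithm runs independently on each component of the support of $x$.

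---

**Algorithm 3** nearly independent matching

Input: a rational fractional perfect matching $x$ with connected support, and an integer $s\ge1$. Put $\lambda=\lambda(x)$, $z=2x/\lambda$ and $\gamma=1/(8\alpha)$.

1. Run algorithm 2 on $z$ with a thin tree of $z$, obtaining $z'$.
2. Find a rational $h$ with $|h|\le z/8$ and $\partial h=\partial(z-z')$. Put $\hat z=2z+h$.
3. Run algorithm 2 on $\hat z$ with a thin tree of $z'$, obtaining $z''$.
4. Find $h'$ with $|h'|\le z'/4$ and $\partial h'=\partial(\hat z-z'')$. Put $y=z'+z''+h'$.
5. Write $\lambda y/6$ as a convex combination of perfect matchings, and draw $M$ from it.

---

## 4 Privacy guarantees

All success probabilities below are taken over $M$ and the adversary's coins.

### 4.1 Sustained attack with adaptive anonymity

Protecting each user $i$ at level $1/\delta_i$ without leaks requires marginals with $x_e\le1/\delta_i$ on the edges at $i$. Any such $x$ also gives a guarantee under leaks.

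**Theorem 4.1** *Let $x$ be a fractional perfect matching with $x_e\le1/\delta_i$ for every user $i$ and every edge $e$ at $i$. Draw $M$ from theorem 2.1 with $s=c+1$. Every adversary with $c$ leaks satisfies*

$$\sum_i\delta_i\Pr(\text{user }i\text{ is re-identified})\le\left(\frac{C(c+1)}{\lambda(x)}\right)^c.$$

No users are excepted, and the victim may be chosen after the leaks.

### 4.2 Sustained attack on regular graphs

In a $\delta$-regular graph with $k$-edge-connected components, the vector $x=1/\delta$ has $\lambda(x)\ge k/\delta$.

**Corollary 4.1** *For each $c$, such a graph has a distribution on perfect matchings against which every adversary with $c$ leaks succeeds with probability at most*

$$\frac1\delta\left(\frac{C(c+1)\delta}{k}\right)^c.$$

*This is $O(1/k)$ for one leak. It is $O(1/\delta)$ when $c$ is fixed and $k=\Omega(\delta)$.*

For comparison, cliques of size $\delta>c$ give $1/(\delta-c)$. The one-leak bound above is optimal, and some exponential dependence on $c$ is unavoidable.

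**Theorem 4.2** *Let $\delta\ge12$.*

*(a) For each proper divisor $k$ of $\delta$, there is a simple $\delta$-regular $k$-edge-connected bipartite graph on which one leak gives success probability at least $1/k$ against every distribution.*

*(b) There is a simple $\delta$-regular $(\delta-3)$-edge-connected bipartite graph on which $c$ leaks give success probability at least $1/\lceil\delta\,2^{-\lfloor c/3\rfloor}\rceil$ against every distribution.*

### 4.3 Limits of independence

The last theorem places no condition on the marginals.

**Theorem 4.3** *(a) For $\delta\ge12$ and $1\le s\le\delta$, there is a simple $\delta$-regular $(\delta-6)$-edge-connected bipartite graph in which every random perfect matching contains some fixed set of $s$ edges with probability at least $(s/(16\delta))^s$.*

*(b) Let $K$ be a positive function on the positive integers. Suppose that, for all $\delta$, every simple $\delta$-regular bipartite graph of edge connectivity at least $\delta/2$ has a random perfect matching with $\Pr(S\subseteq M)\le(K(|S|)/\delta)^{|S|}$ for all nonempty $S$. Then $\sum_m1/K(m)\le32$.*

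Part (a) shows that $K_s(s)=s$ is optimal up to a constant factor. Part (b) shows that a logarithmic factor is needed when one distribution must serve all set sizes. In particular, $K_1(m)$ cannot be replaced by $m\log_2(2m)$.

## 5 Discussion

For prescribed marginals with $\lambda<1$, the best achievable pair correlation is $\Theta(1/\lambda)$. For sets of $s$ edges and $\lambda\ge1/2$, the worst-case loss per edge is $\Theta(s)$. Well-connected regular $b$-matchings therefore match cliques up to a constant factor under a fixed number of leaks, but they can fail under logarithmically many.

Several questions remain. In the worst case, $c$ leaks amplify the success probability on these graphs by a factor between $2^{\Omega(c)}$ and $(c+1)^{O(c)}$, until the probability reaches one. We have not closed this gap. Our constants are large, and the algorithms are not designed for practical use. We also take the compatibility graph as given and do not minimize suppression under a connectivity requirement.

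# Supplementary Material

## 6 Proof of lemma 3.1

Given the bins, each token is selected with probability $1/r$.

**(a)** An Eulerian orientation has zero net flow across every cut. Hence either half $P'$ of a token set $P$ satisfies

$$|\partial(\mathbf 1_{P'}-\mathbf 1_P/2)(U)|\le\tfrac12|Q\cap\operatorname{cut}(U)|.$$

Let $P_0\supseteq\dots\supseteq P_d$ be the chain from a bin to one of its classes, where $r=2^d$. Then

$$\mathbf 1_{P_d}-\mathbf 1_{P_0}/r=\sum_{j=1}^d2^{j-d}\big(\mathbf 1_{P_j}-\mathbf 1_{P_{j-1}}/2\big).$$

So each of the $rT$ bins contributes at most $|Q\cap\operatorname{cut}(U)|$.

**(b)** Condition on the bins. Let a bin $P$ have classes $H_1,\dots,H_r$, and let $W$ be the union of the selections from the other bins. Supermodularity gives

$$\frac1r\sum_jf(W\cup H_j)\le\frac1rf(W\cup P)+\Big(1-\frac1r\Big)f(W).$$

Thus $\mathbb Ef$ cannot decrease if this bin is instead taken whole with probability $1/r$ and discarded otherwise. Make this replacement one bin at a time. The resulting coins are independent of the placement of the tokens. Given that $\beta$ bins are taken, the tokens are selected independently with probability $\beta/(rT)$.

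**(c)** The indicator of containing a fixed set is supermodular, so we may work with whole bins. Expose the $t$ tokens in turn. After $j$ tokens, the next one enters an already exposed bin with probability at most $j/(rT)$. Otherwise its bin is taken with probability $1/r$. The probability that all $t$ are taken is therefore at most $r^{-t}\prod_{j<t}(1+j/T)\le r^{-t}\exp(t^2/T)$. ∎

## 7 Proof of lemma 3.2

For $\nu\ge0$ and $y\ge0$, define

$$v_{\nu,y}(\mathcal P)=\nu(|\mathcal P|-1)-y(\mathcal P),\qquad D_\nu(y)=\max_{\mathcal P}v_{\nu,y}(\mathcal P).$$

The *deficiency* $D_\nu$ is nonnegative, convex and nonincreasing in $y$. It vanishes exactly when $y$ is $\nu$-strong.

Write $\mathcal P\wedge\mathcal Q$ for the common refinement of two partitions and $\mathcal P\vee\mathcal Q$ for their finest common coarsening. Then

$$v_{\nu,\min(y,y')}(\mathcal P\wedge\mathcal Q)+v_{\nu,\max(y,y')}(\mathcal P\vee\mathcal Q)\ge v_{\nu,y}(\mathcal P)+v_{\nu,y'}(\mathcal Q).\tag{2}$$

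To see this, consider the bipartite intersection graph of the parts of $\mathcal P$ and $\mathcal Q$. It has $|\mathcal P\wedge\mathcal Q|$ edges and $|\mathcal P\vee\mathcal Q|$ components, so these two numbers sum to at least $|\mathcal P|+|\mathcal Q|$. For the weight terms, an edge crossing the coarsening crosses both partitions, and an edge crossing the refinement crosses at least one.

Treat tokens as separate parallel edges. By (2), the function $F\mapsto D_\nu(y+w\mathbf 1_F)$ is supermodular for every $w\ge0$.

The next estimate follows Karger's analysis of packing matroid bases [12].

**Lemma 7.1** *Let $y$ be $\nu$-strong on a multigraph with $\rho+1$ vertices, where $\nu>0$. Let $w>0$, and let $Y_e=w\cdot\operatorname{Poi}(y_e/w)$ independently. For every integer $J\ge1$,*

$$\mathbb ED_{Jw}(Y)\le w\rho\,\mathbb E\big(J-\operatorname{Poi}(\nu/w)\big)_+.$$

**Proof** Let copies of each edge $e$ arrive in a Poisson process of rate $y_e/\nu$ for time $\nu/w$. Maintain $J$ forests. Insert each arrival into the first forest in which it creates no cycle, if there is one. Let $n_j+1$ be the number of components of forest $j$, and put $\sigma_j=n_1+\dots+n_j$.

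Edges joining different components of forest $j$ arrive at rate at least $n_j$. Each such arrival reduces $\sigma_j$ by one. Thus $f_j(t)=\mathbb E\sigma_j(t)$ satisfies

$$f_j'\le f_{j-1}-f_j,\qquad f_0=0,\qquad f_j(0)=j\rho.$$

The functions $\rho\,\mathbb E(j-\operatorname{Poi}(t))_+$ satisfy these relations with equality. By induction on $j$, they bound $f_j$ from above. Finally, forest $j$ has at least $|\mathcal P|-1-n_j$ edges crossing any partition $\mathcal P$, so $D_{Jw}(Y)\le w\sigma_J$. ∎

Now put

$$w=ru,\qquad \nu_1=\mu-3\eta,\qquad \nu_0=\mu-4\eta,\qquad \varepsilon=\eta^{-1}\exp(-\eta^2T/2).$$

Note that $u\le w\le1/T\le\eta$.

**Lemma 7.2** *For every fixed $H\subseteq Z$, the output $F$ of algorithm 1 satisfies*

$$\mathbb ED_{\nu_1}\big(g+u\mathbf 1_{Z\setminus H}+w\mathbf 1_F\big)\le\varepsilon u|H|.$$

**Proof** By lemma 3.1(b), we may replace $F$ by $F^*$. Let $y_0=g+u\mathbf 1_{Z\setminus H}$. Let $\mathcal P$ attain $D_{\nu_1}(y_0)$, and put $\rho=|\mathcal P|-1$. Since $y_0+u\mathbf 1_H$ is $\mu$-strong,

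$$u|H|\ge v_{\mu,y_0}(\mathcal P)=D_{\nu_1}(y_0)+3\eta\rho\ge3\eta\rho.$$

For any $Y\ge y_0$ and any $\mathcal Q$, inequality (2) and the optimality of $\mathcal P$ give $v_{\nu_1,Y}(\mathcal P\vee\mathcal Q)\ge v_{\nu_1,Y}(\mathcal Q)$. So contracting the parts of $\mathcal P$ does not change $D_{\nu_1}(Y)$. We work in the contracted graph, where this deficiency is at most $\rho$.

By the Chernoff bound, $\Pr(\beta<(1-\eta)T)\le\exp(-\eta^2T/2)$. Condition on any other value of $\beta$. The mean of $Y=y_0+w\mathbf 1_{F^*}$ then dominates $(1-\eta)(g+u\mathbf 1_Z)$, so it is $(\mu-\eta)$-strong.

Nonnegative constants and Bernoulli variables are dominated in the convex order by Poisson variables with the same means. We may therefore replace the coordinates of $Y/w$ by independent Poisson variables with the same means, without decreasing the expected deficiency.

Apply lemma 7.1 with $\nu=\mu-\eta$ and $J=\lceil\nu_1/w\rceil$. Since $\nu_1\le Jw\le\nu-\eta$, the conditional expected deficiency is at most

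$$\rho\Pr\big(\operatorname{Poi}(\nu/w)\le(\nu-\eta)/w\big)\le\rho\exp\big(-\eta^2/(2w)\big)\le\rho\exp(-\eta^2T/2).$$

The two cases together contribute at most $2\rho\exp(-\eta^2T/2)\le\varepsilon u|H|$. ∎

**Repair in a fixed order.** Fix an order $p_1,\dots,p_{|Z|}$ of the tokens, and then draw $F$. Define

$$y_j=g+w\mathbf 1_F+u\mathbf 1_{\{p_1,\dots,p_j\}},\qquad R=\{p_j:D_{\nu_0}(y_j)<D_{\nu_0}(y_{j-1})\}.$$

The last vector $y_{|Z|}$ has deficiency zero. Suppose we add only the tokens of $R$, in order. By supermodularity, each one reduces $D_{\nu_0}$ by at least as much as it did in the full sequence. Hence $g+w\mathbf 1_F+u\mathbf 1_R$ is $\nu_0$-strong, which is (b).

We claim that each $p_j\in R$ satisfies

$$D_{\nu_1}(y_j)\le D_{\nu_1}(y_{j-1})-u.\tag{3}$$

Let $\mathcal P$ attain $D_{\nu_0}(y_{j-1})$. Since $p_j\in R$, the token $p_j$ crosses $\mathcal P$. Consider any partition $\mathcal Q$. If $p_j$ crosses $\mathcal Q$, adding $p_j$ lowers the value of $\mathcal Q$ by $u$. Otherwise $\mathcal P\wedge\mathcal Q$ has more parts than $\mathcal Q$. By (2), its $\nu_0$-value at $y_{j-1}$ is at least that of $\mathcal Q$. Its $\nu_1$-value therefore exceeds that of $\mathcal Q$ by at least $\eta\ge u$. In both cases $v_{\nu_1,y_j}(\mathcal Q)\le D_{\nu_1}(y_{j-1})-u$, which proves (3).

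Sum (3) over the tokens of $R$ in a suffix $H$ of the order. Lemma 7.2 then gives

$$\mathbb E|R\cap H|\le\varepsilon|H|.\tag{4}$$

If the tokens are sorted by increasing nonnegative cost $\omega$, every set $\{p:\omega_p>t\}$ is a suffix. Integrating (4) over $t$ gives $\mathbb E\,\omega(R)\le\varepsilon\,\omega(Z)$.

**Choosing the order.** We convert this cost bound into a bound for each token, as in contention resolution [4], using multiplicative weights [3]. Assume $Z\ne\emptyset$. Start with unit costs and run $\tau=|Z|^2$ trials. In each trial, sort by the current costs, draw a fresh $F$, compute $R$, and double the costs on $R$. Output the pair from a uniformly random trial. Properties (a) and (b) hold for this pair.

The expected final total cost is at most $|Z|(1+\varepsilon)^\tau$. If $p$ belongs to $R$ in $N_p$ trials, its final cost is $2^{N_p}$. Jensen's inequality gives

$$\Pr(p\in R)=\frac{\mathbb EN_p}{\tau}\le\frac1{|Z|}+2\varepsilon.$$

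By (4), this probability is also at most $\varepsilon|Z|$. Use the latter bound when $|Z|\le\varepsilon^{-1/2}$ and the former otherwise. For $\varepsilon\le1$ we obtain $\Pr(p\in R)\le3\sqrt\varepsilon$, and for $\varepsilon>1$ that inequality is trivial. This implies (c). ∎

## 8 Proof of lemma 3.3

Let $\Gamma\ge40$ be a large absolute constant, and put $C_0=\Gamma\max_{i\ge1}i^{11}2^{-i}$. Then $T_i\ge\Gamma si^5\ge L_i$. The choice of $\ell$ gives

$$u_0>\frac{\gamma}{2C_1s},\qquad\sum_{i=1}^\ell4u_iL_i^2T_i\le\gamma.\tag{5}$$

In particular $2L_iu_i\le1/T_i$. Also $\mu_i\ge1-\pi^2/24>1/2$. So the numerical hypotheses of lemma 3.2 hold in every call.

Let $z^{(i)}=a+u_i\mathbf 1_Z$ at the start of level $i$. Thus $z^{(\ell)}=z$, and we set $z^{(0)}=z'$.

**Strength.** Suppose $z^{(i)}$ is $\mu_i$-strong. Every call at level $i$ has $g+u\mathbf 1_{Z_b}=z^{(i)}$, so lemma 3.2 applies. Since $Z\setminus Z_1=\emptyset$,

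$$z^{(i-1)}\ge\frac1L\sum_{b=1}^{L-1}\Big(a+u\mathbf 1_{Z\setminus Z_{b+1}}+2Lu\mathbf 1_{F_b}\Big),$$

where $a$ and $Z$ have their values from the start of the level. Each summand is $(\mu_i-4/L)$-strong. Therefore $z^{(i-1)}$ is $(\mu_i-5/L)$-strong, and the induction continues.

**Mean and balance.** The update rules give

$$z^{(i-1)}-z^{(i)}=2u\sum_{b=1}^L\Big(\mathbf 1_{F_b}-\frac{\mathbf 1_{Z_b}}{2L}\Big).$$

Each term has conditional mean zero. Hence $z^{(\ell)},\dots,z^{(0)}$ is a martingale, and (a) follows. By lemma 3.1(a), level $i$ changes the net flow out of $U$ by at most $4u_iL_i^2T_i|Q\cap\operatorname{cut}(U)|$. Together with (5), this proves (b).

**Joint probabilities.** Let $j\in\{0,\dots,\ell\}$ be least such that $T_i\ge\Gamma mi^5$ for all $j<i\le\ell$. If $m\le s$, then $j=0$. If $j>0$, minimality gives $2^j/j^{11}<m/s$. In every case $2^j=O(K_s(m)/s)$. By (5), we may choose $C_2$ so that $27/u_j\le\kappa$.

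Call the tokens of $Z\setminus Z_L$ *frozen* at their level. A token frozen at level $i$ adds at most $u_i$ to $a$. For $i\ge j$, let $f_e$ count the tokens on $e$ frozen at levels above $i$, and set

$$W_e^{(i)}=f_e+2^{j-i}(\mathbf 1_Z)_e,$$

where $Z$ is the token set in $z^{(i)}$. Then $W^{(\ell)}=z/u_j$. The vector $W^{(j)}$ is integral, and $z^{(j)}\le u_jW^{(j)}$.

Fix a level $i>j$ and condition on the earlier history. During this level, the contribution $2^{j-i}$ of a token $p$ is replaced by

$$Y_p=\mathbf 1\{p\text{ is frozen}\}+2^{j-i+1}\sum_{b=1}^L\mathbf 1\{p\in F_b\}\le2L.$$

Consider the product of the $Y_p$ over $t$ distinct tokens, where $1\le t\le m$.

On the event that none of them is frozen, expand the product into $L^t$ assignments of tokens to batches. Drop the indicator of that event, and apply lemma 3.1(c) successively to the batches. This part of the expectation is at most

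$$2^{(j-i+1)t}L^t(2L)^{-t}\exp(t^2/T_i)\le2^{(j-i)t}\exp(t/i^2).$$

By lemma 3.2(c) and $L<40i^2$, each token is frozen with probability at most $3L^2\exp(-\Gamma mi/6400)$. The remaining part of the expectation is therefore at most

$$3mL^2(2L)^m\exp(-\Gamma mi/6400)\le2^{-im}/i^2.$$

The inequality holds for a sufficiently large absolute $\Gamma$, because $3mL^2(2L)^m2^{im}i^2=\exp(O(mi))$. Adding the two parts gives

$$\mathbb E\prod_pY_p\le2^{(j-i)t}\exp(2t/i^2).$$

Distinct edges carry distinct tokens. We may therefore expand $\prod_{e\in S}W_e^{(i-1)}$ and apply this estimate to every term. Its conditional expectation is at most $\exp(2|S|/i^2)\prod_{e\in S}W_e^{(i)}$. Since $\exp(\pi^2/3)<27$, iterating over the levels gives

$$\mathbb E\prod_{e\in S}W_e^{(j)}\le(27/u_j)^{|S|}z^S.$$

Supports only shrink, and $W^{(j)}\ge1$ on the support of $z^{(j)}$. This proves the first inequality in (c). For the second, the martingale property gives

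$$\mathbb E\big[z'_e\mathbf 1\{S\subseteq\operatorname{supp}z'\}\big]\le\mathbb E\big[z^{(j)}_e\mathbf 1\{S\subseteq\operatorname{supp}z^{(j)}\}\big]\le u_j\,\mathbb E\prod_{f\in S}W_f^{(j)}\le27\kappa^{|S|-1}z^S.\qquad∎$$

## 9 Proof of theorems 2.1 and 2.2

We may treat the components of the support independently. The bounds combine because $K_s$ is nondecreasing and $CK_s(m)/\lambda\ge2$. In theorem 2.2, the spare factors of $CK_s(m)/\lambda$ absorb the factor $9/8$ from each component that meets $S$ in one edge. So assume the support is connected, and first assume $x$ is rational.

**Algorithm 3 is well defined.** Every nontrivial cut of $z=2x/\lambda$ has weight at least two, so $z$ is $1$-strong. Its thin tree and lemma 3.3(b) give

$$|\partial(z'-z)(U)|\le z(\operatorname{cut}(U))/8.$$

Thus $h$ exists, and $z\le\hat z\le3z$. In particular $\hat z$ is $1$-strong. Since $z'$ is $\frac12$-strong, its thin tree gives

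$$|\partial(z''-\hat z)(U)|\le z'(\operatorname{cut}(U))/4.$$

Thus $h'$ exists. Finally, $0\le y\le2z'+z''$ and

$$\partial y=\partial z'+\partial\hat z=3\partial z=(6/\lambda)\partial x.$$

Evaluating at single vertices shows that $\lambda y/6$ is a fractional perfect matching. The Birkhoff–von Neumann theorem supplies step 5.

**Marginals.** We have $\mathbb Ey=3z+\mathbb Eh+\mathbb Eh'$, with $|\mathbb Eh|\le z/8$ and $|\mathbb Eh'|\le z/4$. Hence

$$|\Pr(e\in M)-x_e|\le x_e/8.\tag{6}$$

**Joint probabilities.** Let $|S|=m\ge2$ and fix $e\in S$. Then

$$\Pr(S\subseteq M)\le\frac\lambda6\sum_{S'\sqcup S''=S\setminus\{e\}}\mathbb E\Big[(2z'_e+z''_e)\,\mathbf 1\{S'\subseteq\operatorname{supp}z',\ S''\subseteq\operatorname{supp}z''\}\Big].$$

Apply lemma 3.3(c) to the second call conditionally on the first, using $\hat z\le3z$. Then apply it to the first call. Each expectation is at most $(54+81)(3\kappa)^{m-1}z^S$. There are $2^{m-1}$ terms, so

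$$\Pr(S\subseteq M)\le45\,(12\kappa/\lambda)^{m-1}x^S,\qquad\kappa=8\alpha C_2K_s(m).$$

This is (1) for $m\ge2$, with some constant $C'=O(\alpha)$.

**Exact marginals.** Consider the distributions on perfect matchings of $\operatorname{supp}x$ that satisfy (1) for all $m\ge2$ with $C=5C'$. Their marginal vectors form a compact convex set $\mathcal K$. We show that $x\in\mathcal K$.

Fix $\omega\in\mathbb R^E$. Let $\xi$ be a vertex of the symmetric rational polytope

$$\Pi=\{\xi:\partial\xi=0,\ |\xi|\le x\}$$

that minimizes $\omega\cdot\xi$. Write the minimum as $-v$, where $v\ge0$. The vector $\tilde x=x+\xi/2$ is a rational fractional perfect matching with $x/2\le\tilde x\le3x/2$. In particular $\lambda(\tilde x)\ge\lambda/2$.

Run algorithm 3 on $\tilde x$, and let $\bar x$ be its marginal vector. Since $2^{m-1}(3/2)^m\le5^{m-1}$ for $m\ge2$, we have $\bar x\in\mathcal K$. By (6), $\bar x-\tilde x\in\frac3{16}\Pi$. Therefore

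$$\omega\cdot\bar x\le\omega\cdot x-\frac v2+\frac{3v}{16}\le\omega\cdot x.$$

No hyperplane strictly separates $x$ from $\mathcal K$, so $x\in\mathcal K$.

For irrational $x$, approximate it by rational fractional perfect matchings with the same support. Their minimum cuts converge to $\lambda(x)$. A subsequential limit of their distributions proves theorem 2.1.

**Running time.** In the first call, $q'$ is polynomial in $q$ and $s$, and $z'$ has denominator dividing $q'L_\ell$ (or $q'$ if $\ell=0$). By flow integrality, $h$ can be chosen with denominator at most eight times as large. The second call therefore also has polynomial $q'$.

In either call, the balance estimate of § 8, applied to single users, bounds the total weight at every level by the input weight plus $2n$. Thus the numbers of tokens, bins, batches and trials are polynomial. Deficiencies are computable in polynomial time [6], as are the thin trees, the flows and the final decomposition. Together with (6), this proves theorem 2.2. ∎

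## 10 Proof of theorem 4.1

Fix the adversary's coins. Its strategy is a decision tree of depth at most $c$ in which each query branches over the edges at one user. Impossible histories end in leaves with no guess. Let $S_t$ be the set of edges on the path to a leaf $t$. Since $x$ sums to one at each user, $\sum_tx^{S_t}=1$.

Suppose the adversary names the edge $e_t$ at user $i_t$ on reaching $t$. It reaches $t$ and succeeds exactly when $S_t\cup\{e_t\}\subseteq M$. By (1),

$$\sum_t\delta_{i_t}\Pr(S_t\cup\{e_t\}\subseteq M)\le\Big(\frac{C(c+1)}\lambda\Big)^c\sum_tx^{S_t}\,\delta_{i_t}x_{e_t}\le\Big(\frac{C(c+1)}\lambda\Big)^c,$$

where the sums run over the leaves with a guess. ∎

## 11 Proof of theorem 4.2

**(a)** The construction is in the spirit of the bottleneck examples in [5, 9]. Take $\delta/k$ blocks, each a copy of $K_{\delta,\delta}$ minus a matching of size $k$. Add one user adjacent to all records that lost an edge, and one record adjacent to all users that lost an edge.

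The graph is $\delta$-regular. Each block is $(\delta-2)$-edge-connected and has $k$ edges to each new vertex, so the graph is $k$-edge-connected.

Query the new user. If that user is matched into a block $H$, then the new record must be matched to one of its $k$ neighbors in $H$. A uniform guess among them succeeds with probability $1/k$.

**(b)** Take complete bipartite blocks $H_1,\dots,H_\delta$, each with $\delta$ records. The two end blocks have $\delta-2$ users each, and the others have $\delta-3$. Add a *hub* user with one edge to every block.

For each $j<\delta$, add three *link* users of degree $\delta$. Together they send $\delta+j$ edges to $H_{j+1}$, shared as equally as possible, and their other $2\delta-j$ edges to $H_j$. Each link user has at least $\lfloor\delta/3\rfloor$ edges to each of these two blocks.

An end block receives $2\delta$ outside edges, and every other block receives $3\delta$. Assign these edges cyclically to the records of the block, one outside user at a time. The result is simple and $\delta$-regular.

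A cut that splits a block has at least $\delta-3$ edges. A cut that separates two consecutive blocks has at least $3\lfloor\delta/3\rfloor\ge\delta-2$ edges. Any other nontrivial cut has only outside users on one side, so it has at least $\delta$ edges.

Suppose the hub is matched into $H_J$. The first $j$ blocks and the link users between them contain two more records than users. Hence exactly $2-\mathbf 1\{J\le j\}$ of the link users between $H_j$ and $H_{j+1}$ are matched into $H_j$. Three leaks therefore reveal whether $J\le j$. Binary search leaves at most $\lceil\delta\,2^{-\lfloor c/3\rfloor}\rceil$ candidates for the hub's edge, and the adversary guesses uniformly among them. ∎

## 12 Proof of theorem 4.3

**The graph.** Put $N=s^2\delta^s$ and $P=N^{2\delta}$. Divide the interval $[0,P]$ recursively into $N$ equal subintervals. This gives an $N$-ary tree of depth $2\delta$ whose leaves are unit intervals. For an integer $0<p<P$, the same number $r_p\le2\delta$ of nonroot intervals start and end at $p$. Set $r_0=r_P=\delta$.

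For each $p=0,\dots,P$, form a block $H_p$ from $K_{\delta,\delta}$. Delete one perfect matching, and delete $r_p$ further edges taken from two more disjoint perfect matchings. In the two end blocks, let these further edges form one perfect matching. Then add:

- a perfect matching from the users of $H_{p+1}$ to the records of $H_p$, for every $p<P$;
- a new user adjacent to all records of $H_0$, and a new record adjacent to all users of $H_P$;
- one *interval edge* from a user of $H_p$ to a record of $H_{p'}$, for every nonroot interval $[p,p']$.

Before the interval edges are added, an interior block lacks $r_p$ edge ends on each side. The users of $H_0$ lack $2\delta$ edge ends in total, as do the records of $H_P$. We can therefore place the interval edges so that the graph is $\delta$-regular. It is simple because distinct intervals join distinct ordered pairs of blocks.

Any two vertices on the same side of a block have at least $\delta-6$ common neighbors in it. So each block is $(\delta-6)$-edge-connected. Consecutive blocks, and the two new vertices, are attached by at least $\delta$ edges. Hence the whole graph is $(\delta-6)$-edge-connected.

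For $p<P$, the new user together with $H_0,\dots,H_p$ forms a set with one more user than records. The only edges from its users to outside records are the interval edges covering $[p,p+1]$. Thus **every perfect matching contains an interval edge on every root-to-leaf path.**

**A survival estimate.** Let $M$ be any random perfect matching. For $m\le s$, put

$$q_m=\max_{|S|=m}\Pr(S\subseteq M)^{1/m}.$$

Any $m$ users have at most $\delta^m$ joint assignments, so $q_m\ge1/\delta$.

Choose a uniform root-to-leaf path $I_0,\dots,I_{2\delta}$, independently of $M$. Let $\mathcal A_t$ be the event that $M$ contains none of the edges of $I_1,\dots,I_t$, and put $\pi_t=\Pr(\mathcal A_t)$. Then $\pi_0=1$ and $\pi_{2\delta}=0$.

For $t<2\delta$, let $\varphi_t$ be the fraction of the children of $I_t$ whose edges lie in $M$. Sampling $m$ children with replacement gives

$$\mathbb E\varphi_t^m\le q_m^m+m^2/N\le2q_m^m.$$

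By Hölder's inequality,

$$\pi_t-\pi_{t+1}=\mathbb E[\mathbf 1_{\mathcal A_t}\varphi_t]\le2q_m\pi_t^{1-1/m}.$$

Put $\theta_t=-\log_2\pi_t$, which increases from $0$ to $\infty$ in $2\delta$ steps. If $\theta_t\le m$, then $\pi_{t+1}\ge(1-4q_m)\pi_t$. Consequently,

$$\theta_t\le m\ \text{ and }\ q_m\le\tfrac1{16}\quad\Longrightarrow\quad\theta_{t+1}-\theta_t\le8q_m\le\tfrac12.\tag{7}$$

**(a)** If $q_s>1/16$, the claim follows from $s\le\delta$. Otherwise $\theta_t$ must pass $s$ in at most $2\delta$ steps, each of size at most $8q_s$ by (7). Hence $q_s\ge s/(16\delta)$.

**(b)** Fix $s$, and take $\delta\ge\max\{12,s,16K(1),\dots,16K(s)\}$. The graph has edge connectivity at least $\delta-6\ge\delta/2$. So some $M$ has $q_m\le K(m)/\delta\le1/16$ for all $m\le s$.

By (7), for each $m\le s$, the sequence $\theta_t$ enters $[m-1,m)$ at a value at most $m-\frac12$. Its steps from this interval have size at most $8K(m)/\delta$. At least $\delta/(16K(m))$ steps therefore start in the interval. There are $2\delta$ steps in total, so

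$$\sum_{m\le s}\frac1{K(m)}\le32.$$

Since $s$ was arbitrary, (b) follows. ∎
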